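\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title{A Short Proof of Asymptotic Normality for the\\ Individualized Coefficient Alpha Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Summary.}
Liu, Hu and Zhou estimate an individualized coefficient alpha from three sets of inverse probability weighted generalized estimating equations (GEE). A short, self-contained proof of their asymptotic normality theorem is given. The estimator is written as a fixed point of a sample average whose expected derivative vanishes in every parameter, including the weight and working covariance parameters. One Lipschitz bound then gives existence, local uniqueness, the $\sqrt n$ rate and the limit law. The covariance formula in the original statement lacks one inverse and one transpose. The corrected formula is proved, and an example shows that both corrections are necessary.

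\medskip
\noindent\textbf{Keywords:} coefficient alpha, generalized estimating equation, inverse probability weighting, asymptotic normality, contraction.

\section{Introduction}

Coefficient alpha (Cronbach, 1951~\cite{Cr}) describes the internal consistency of a test by one number. Building on the GEE of (Liang and Zeger, 1986~\cite{LZ}; Prentice, 1988~\cite{Pr}), (Liu, Hu and Zhou, 2017~\cite{LHZ}) let this number depend on covariates that may be missing. Their Theorem~1 states that the estimated regression coefficients are $\sqrt n$-consistent and jointly asymptotically normal. Its proof expands the equations in turn in the regression coefficients, the weight parameter and the working covariance parameter. It then uses the limit law of logistic regression and a theorem of (Pierce, 1982~\cite{Pi}). The existence of a consistent root is presupposed.

The shortest alternative we know stacks the logistic score with the weighted equations, linearizes, and inverts a partitioned matrix (Newey and McFadden, 1994~\cite{NM}; Lok, 2021, Section~5.1~\cite{Lok}). A consistent root can be supplied by a contraction argument (Yuan and Jennrich, 1998~\cite{YJ}; Jacod and S{\o}rensen, 2018~\cite{JS}). However, stacking covers a nuisance estimator only when it solves estimating equations of its own, as in Section~5.2 of \cite{Lok}. Here the working covariance estimator is given only a rate, and it moves with the regression coefficients. A complete proof on these lines therefore has three parts: a consistency argument, a stacked expansion, and a further expansion for the working covariance.

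In this article, we replace the three parts by one estimate. The ingredients are classical. Subtracting from an estimating function its projection on a nuisance score goes back to (Neyman, 1959~\cite{Ne}). Its use with estimated weights, the relation between the derivative of the weight and the score, and the resulting form of the covariance are known from (Robins, Rotnitzky and Zhao, 1995~\cite{RRZ}; Wooldridge, 2007~\cite{Wo}; Lok, 2021, Section~5.3~\cite{Lok}). Linear representations are obtained from fixed points in (Kuchibhotla, 2018~\cite{Ku}; Cui, 2026, Section~13.3~\cite{Cu}). Our contribution is to build the projection into the fixed point map and to leave the working covariance parameter as a free argument. The map is then nearly constant in all its arguments at once, and no parameter needs an expansion of its own.

Sections~\ref{not} and~\ref{est} recall the model and the estimator. Section~\ref{asy} contains the theorem and its proof. Section~\ref{ex} examines the covariance formula in an example, and Section~\ref{dis} compares the proofs.

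\section{Notation and Model}\label{not}

Subject $p=1,\dots,n$ has scores $Y_{ip}$ on items $i=1,\dots,k$, and covariates $X_{ip}$, $Z_{ip}$, $W_{ijp}$ and $Q_p$. The means and variances of the scores are modeled by $\mu_{ip}=g(X_{ip}^T\beta)$ and $\sigma_{ip}^2=h(Z_{ip}^T\omega)$. Put $T_{ip}=(Y_{ip}-\mu_{ip})^2$ and, for $i<j$,
\[
U_{ijp}=\frac{2(Y_{ip}Y_{jp}-\mu_{ip}\mu_{jp})}{\sigma_{ip}^2+\sigma_{jp}^2},
\qquad
\eta_{ijp}=\frac{1-\exp(W_{ijp}^T\theta)}{1+\exp(W_{ijp}^T\theta)}.
\]
The conditional mean of $U_{ijp}$ is modeled by $\eta_{ijp}$, and the individualized coefficient alpha is $\alpha_{ijp}=1-\exp(W_{ijp}^T\theta)$. Dropping the item indices gives the column vectors $Y_p,\mu_p,T_p,\sigma_p^2,U_p,\eta_p$. The regression coefficients are collected in the column vector $\zeta=(\beta,\omega,\theta)$.

Let $\delta_p=1$ if subject $p$ is completely observed and $\delta_p=0$ otherwise. The vector $Q_p$ is always observed. The data are missing at random (MAR) given $Q_p$, with a logistic model:
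\begin{equation}\label{mar}
\mathrm P(\delta_p=1\mid\text{scores and covariates of subject }p)=\pi_p(\gamma_0),
\qquad \operatorname{logit}\pi_p(\gamma)=Q_p^T\gamma .
\end{equation}
A subscript $0$ marks a true value. Subjects are independent and, except in Section~\ref{ind}, identically distributed. We write $|\cdot|$ for the maximum norm of a vector and the induced norm of a matrix. A prime denotes the Jacobian with respect to all parameters.

\section{Estimation}\label{est}

Let $V_p=\operatorname{diag}(V_{1p},V_{2p},V_{3p})$ contain the working covariance matrices of $Y_p$, $T_p$ and $U_p$. It depends on $\zeta$ and on a nuisance parameter $\nu=(\nu_1,\nu_2,\nu_3)$, and it need not be correctly specified. Define
\[
f_p=\begin{pmatrix}Y_p-\mu_p\\ T_p-\sigma_p^2\\ U_p-\eta_p\end{pmatrix},\qquad
G_p=\operatorname{diag}\Big(\frac{\partial\mu_p}{\partial\beta^T},\frac{\partial\sigma_p^2}{\partial\omega^T},\frac{\partial\eta_p}{\partial\theta^T}\Big),\qquad
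H_p=-\frac{\partial f_p}{\partial\zeta^T}.
\]
Thus $H_p$ is the block lower triangular matrix of \cite{LHZ}. With $t=(\zeta,\gamma,\nu)$, write
\[
A_p=G_p^TV_p^{-1},\qquad w_p=\frac{\delta_p}{\pi_p},\qquad
\psi_p(t)=w_pA_pf_p,\qquad s_p(\gamma)=(\delta_p-\pi_p)Q_p .
\]
Let $\widehat\nu(\zeta)=(\widehat\nu_1(\beta),\widehat\nu_2(\beta,\omega),\widehat\nu_3(\beta,\omega,\theta))$ be the estimator of $\nu$ given $\zeta$, and let $\nu_0$ be its target at $\zeta_0$. Fitting the logistic regression and then the three sets of GEE amounts to solving
\begin{equation}\label{ee}
\sum_{p=1}^n s_p(\gamma)=0,\qquad \sum_{p=1}^n\psi_p\big(\zeta,\gamma,\widehat\nu(\zeta)\big)=0 .
\end{equation}

\section{Asymptotic Normality of Estimators}\label{asy}

\subsection{Regularity Conditions}

From now on, a function written without its argument is evaluated at $t_0=(\zeta_0,\gamma_0,\nu_0)$. The four matrices of \cite{LHZ} are
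\begin{equation}\label{mats}
\begin{aligned}
\Gamma_n&=\frac1n\sum_{p=1}^n w_pA_pH_p, &
\Sigma_n&=\frac1n\sum_{p=1}^n w_p^2A_pf_pf_p^TA_p^T,\\
\Upsilon_n&=\frac1n\sum_{p=1}^n w_p^2A_pf_p\frac{\partial\pi_p}{\partial\gamma^T},\qquad &
\Omega_n&=\frac1n\sum_{p=1}^n\frac1{\pi_p(1-\pi_p)}\frac{\partial\pi_p}{\partial\gamma}\frac{\partial\pi_p}{\partial\gamma^T}.
\end{aligned}
\end{equation}
Denote their expectations by $\Gamma,\Sigma,\Upsilon,\Omega$. The regularity conditions are not listed in \cite{LHZ}. We use the following standard forms of the properties on which the proof there relies.

\begin{itemize}
\item[(C1)] $\E[B_pf_p]=0$ when $B_p$ is $A_p$ or one of its first partial derivatives.
\item[(C2)] $A_p$ and $f_p$ are continuously differentiable on a fixed ball $N$ about $t_0$. The variables $|Q_p|^2$, $|\psi_p|^2$, $|w_pA_pH_p|$ and $\sup_{t\in N}|\psi_p'(t)|$ are integrable.
\item[(C3)] $\Gamma$ and $\Omega$ are nonsingular.
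\item[(C4)] With probability tending to one, $\widehat\nu$ is Lipschitz on a fixed neighborhood of $\zeta_0$, with a constant $1\le K_n=O_P(1)$.
\end{itemize}

Condition (C1) is the unbiasedness of the complete data equations. It follows by conditioning when the residuals have mean zero given the covariates that multiply them. Condition (C2) is the usual smoothness and domination assumption, and the covariance formula requires (C3). Condition (C4) is implied by the bound on $d\widehat\nu/d\zeta$ used in \cite{LHZ}. By the law of large numbers, it holds for a moment estimator $\widehat\nu(\zeta)=m(n^{-1}\sum_p b_p(\zeta))$ whenever $m$ is continuously differentiable near $\E b_p(\zeta_0)$ and $b_p$ has an integrable Lipschitz constant.

\subsection{Theorem and Proof}

\begin{theorem}\label{thm}
Suppose that \eqref{mar} and (C1)--(C4) hold, and that $\widehat\nu(\zeta_0)-\nu_0=O_P(n^{-1/2})$. With probability tending to one, \eqref{ee} has a solution $(\widehat\zeta,\widehat\gamma)$ in which $\widehat\gamma$ is the logistic maximum likelihood estimator. This solution satisfies $\sqrt n(\widehat\zeta-\zeta_0)\xrightarrow{d}\mathrm N(0,\Psi)$, where
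\begin{equation}\label{psi}
\Psi=\Gamma^{-1}(\Sigma-\Upsilon\Omega^{-1}\Upsilon^T)(\Gamma^{-1})^T
=\lim_{n\to\infty}\Gamma_n^{-1}(\Sigma_n-\Upsilon_n\Omega_n^{-1}\Upsilon_n^T)(\Gamma_n^{-1})^T\quad\text{a.s.}
\end{equation}
Every consistent sequence of solutions of \eqref{ee} equals $(\widehat\zeta,\widehat\gamma)$ with probability tending to one.
\end{theorem}

This is Theorem~1 of \cite{LHZ}, with existence and local uniqueness added and with the covariance corrected as explained in Section~\ref{ex}. The assumption there that $\pi_p$ is bounded away from zero serves to control the moments in (C2), and we need it for nothing else.

Besides the law of large numbers, the central limit theorem and dominated convergence, the proof uses the contraction principle: a map of a closed ball into itself with Lipschitz constant at most $1/2$ has exactly one fixed point, which is the limit of its iterates.

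\begin{proof}
Put $x=(\zeta,\gamma)$ and
\[
\phi_p(t)=\begin{pmatrix}\zeta+\Gamma^{-1}\{\psi_p(t)-\Upsilon\Omega^{-1}s_p(\gamma)\}\\[2pt] \gamma+\Omega^{-1}s_p(\gamma)\end{pmatrix},
\qquad \Phi_n=\frac1n\sum_{p=1}^n\phi_p,
\qquad M_n(x)=\Phi_n\big(x,\widehat\nu(\zeta)\big).
\]
The solutions of \eqref{ee} are exactly the fixed points of $M_n$.

\medskip
\emph{Step 1: the expected derivative is zero.}
Since $\partial\pi_p/\partial\gamma=\pi_p(1-\pi_p)Q_p$ and $\delta_p^2=\delta_p$, we have $-\partial w_p/\partial\gamma=w_p^2\,\partial\pi_p/\partial\gamma=w_ps_p$. Together with \eqref{mar} and \eqref{mats}, this gives
\begin{equation}\label{gram}
\Sigma=\E[\psi_p\psi_p^T],\qquad \Upsilon=\E[\psi_ps_p^T],\qquad \Omega=\E[\pi_p(1-\pi_p)Q_pQ_p^T]=\E[s_ps_p^T].
\end{equation}
By the product rule, the differentials at $t_0$ are
\[
d\psi_p=w_p(dA_p)f_p-w_pA_pH_p\,d\zeta-\psi_ps_p^T\,d\gamma,
\qquad ds_p=-\pi_p(1-\pi_p)Q_pQ_p^T\,d\gamma .
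\]
Given the scores and covariates, $w_p$ has mean one and $s_p$ has mean zero. So (C1) shows that $\psi_p$ and $w_p(dA_p)f_p$ have mean zero. Hence $\E\,d\psi_p=-\Gamma\,d\zeta-\Upsilon\,d\gamma$ and $\E\,ds_p=-\Omega\,d\gamma$. Substitution in $\phi_p$ gives
\begin{equation}\label{flat}
\E\phi_p(t_0)=x_0,\qquad \E\phi_p'(t_0)=0 .
\end{equation}

\emph{Step 2: the map is nearly constant.}
Take any constants $r_n\to0$ with $r_n\ge n^{-1/4}$. By the mean value inequality, $\Phi_n$ is Lipschitz on the ball $N_n=\{|t-t_0|\le\sqrt{r_n}\}$ with constant
\[
\varepsilon_n=|\Phi_n'(t_0)|+\frac1n\sum_{p=1}^n\sup_{t\in N_n}|\phi_p'(t)-\phi_p'(t_0)| .
\]
The first term tends to zero by \eqref{flat} and the law of large numbers. The mean of the second tends to zero by dominated convergence, using (C2) and $|s_p'(\gamma)|\le|Q_pQ_p^T|$. Thus $\varepsilon_n=o_P(1)$.

Let $D_n=\{|x-x_0|\le r_n\}$ and $d_n=|\widehat\nu(\zeta_0)-\nu_0|$. With probability tending to one, all points $(x,\widehat\nu(\zeta))$ with $x\in D_n$ lie in $N_n$, because their distance from $t_0$ is at most $K_nr_n+d_n=O_P(r_n)$. On that event, for $x,y\in D_n$,
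\begin{equation}\label{lip}
|M_n(x)-M_n(y)|\le\varepsilon_nK_n|x-y|,\qquad |M_n(x_0)-\Phi_n(t_0)|\le\varepsilon_nd_n .
\end{equation}

\emph{Step 3: the fixed point is nearly a sample mean.}
By \eqref{flat} and the central limit theorem, $\Phi_n(t_0)-x_0=O_P(n^{-1/2})$. Hence $a_n=|M_n(x_0)-x_0|=O_P(n^{-1/2})$. With probability tending to one, $\varepsilon_nK_n\le1/2$ and $a_n\le r_n/2$. Then $M_n$ is a contraction of $D_n$ into itself and has a unique fixed point $\widehat x=(\widehat\zeta,\widehat\gamma)$ there. From $|\widehat x-x_0|\le\frac12|\widehat x-x_0|+a_n$ we get $|\widehat x-x_0|\le2a_n$, and \eqref{lip} gives
\[
|\widehat x-\Phi_n(t_0)|=|M_n(\widehat x)-\Phi_n(t_0)|\le\varepsilon_n(2K_na_n+d_n)=o_P(n^{-1/2}).
\]
The first block of this relation reads
\[
\sqrt n(\widehat\zeta-\zeta_0)=\Gamma^{-1}\frac1{\sqrt n}\sum_{p=1}^n(\psi_p-\Upsilon\Omega^{-1}s_p)+o_P(1).
\]
The summands are centered, and by \eqref{gram} their covariance is $\Sigma-\Upsilon\Omega^{-1}\Upsilon^T$. The central limit theorem gives the limit law, and the law of large numbers gives the second expression in \eqref{psi}.

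It remains to identify the root. Define it using $r_n=n^{-1/4}$. Any other consistent solution lies with it in $D_n$, with probability tending to one, if $r_n\to0$ slowly enough, and the two then coincide. Finally, once $\Omega_n$ is nonsingular, the logistic log likelihood is strictly concave, so its stationary point $\widehat\gamma$ is its unique maximizer.
\end{proof}

\subsection{Subjects with Different Distributions}\label{ind}

The same proof covers independent subjects with different distributions, such as those of a fixed design, when the conditions are made uniform in $p$. Require the variables in (C2) to be uniformly integrable, and assume that
\begin{equation}\label{mod}
\sup_p\E\sup_{|t-t_0|\le r}|\psi_p'(t)-\psi_p'(t_0)|\to0\qquad(r\to0).
\end{equation}
Let $\Gamma,\Sigma,\Upsilon,\Omega$ be the limits, assumed to exist, of the expectations of \eqref{mats}.

Step~1 now gives $\E\phi_p(t_0)=x_0$ and $\E\Phi_n'(t_0)\to0$. The score $s_p$ also satisfies \eqref{mod}, because $|s_p'(\gamma)-s_p'(\gamma_0)|\le C|Q_p|^2\min(1,|Q_p||\gamma-\gamma_0|)$ for a constant $C$. So $\varepsilon_n=o_P(1)$ follows from \eqref{mod} and the weak law for independent uniformly integrable variables. Uniform integrability of $|\psi_p|^2$ and $|Q_p|^2$ gives Lindeberg's condition in Step~3. Theorem~\ref{thm} follows, with the limit in \eqref{psi} taken in probability.

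\section{Example}\label{ex}

The covariance printed in \cite{LHZ} is the limit of $\Gamma_n^{-1}(\Sigma_n-\Upsilon_n\Omega_n\Upsilon_n^T)\Gamma_n^{-1}$. But $\Omega$ is the information for $\gamma$, so the asymptotic covariance of $\widehat\gamma$ is its inverse. Also, $\Gamma$ is block triangular and in general not symmetric. The following example shows that both points matter.

Take $k=2$, $\mu_{ip}=\beta$, $\sigma_{ip}^2=\omega$, $W_{12p}=1$ and $V_p=I$. Let $Y_{ip}=1+e_i$, where $e_1,e_2$ are independent standard normal variables, so that $\zeta_0=(1,1,0)$. Let $Q_p=c(e_1+e_2)$ with $c\ne0$, and let $\delta_p$ be an independent Bernoulli variable with mean $1/2$, so that $\gamma_0=0$ and $\pi_p=1/2$. Condition (C2) holds because $w_p(\gamma)\le1+e^{|\gamma Q_p|}$ and $Q_p$ is Gaussian. Conditions (C1) and (C4) are immediate, since $A_p$ is not random and there is no $\nu$. Here
\[
A_pf_p=\big(e_1+e_2,\;\; e_1^2+e_2^2-2,\;\; -\tfrac12(e_1+e_2+e_1e_2)\big)^T,
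\]
and direct calculation gives
\[
\Gamma=\begin{pmatrix}2&0&0\\0&2&0\\-1&0&\frac14\end{pmatrix},\qquad
\Sigma=\begin{pmatrix}4&0&-2\\0&8&0\\-2&0&\frac32\end{pmatrix},\qquad
\Upsilon=c\begin{pmatrix}1\\0\\-\frac12\end{pmatrix},\qquad
\Omega=\frac{c^2}2 .
\]
Thus (C3) holds, and Theorem~\ref{thm} gives $\Psi=\operatorname{diag}(1/2,\,2,\,8)$. This does not depend on $c$, as must be the case, since rescaling $Q_p$ leaves the fitted weights unchanged. Table~\ref{tab} shows that omitting either correction can produce a negative variance.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llc}
\hline
Version & Formula & Entry $(1,1)$\\
\hline
As printed in \cite{LHZ} & $\Gamma^{-1}(\Sigma-\Upsilon\Omega\Upsilon^T)\Gamma^{-1}$ & $c^4/8-1$\\
With the transpose only & $\Gamma^{-1}(\Sigma-\Upsilon\Omega\Upsilon^T)(\Gamma^{-1})^T$ & $1-c^4/8$\\
With the inverse only & $\Gamma^{-1}(\Sigma-\Upsilon\Omega^{-1}\Upsilon^T)\Gamma^{-1}$ & $-1/2$\\
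Theorem~\ref{thm} & $\Gamma^{-1}(\Sigma-\Upsilon\Omega^{-1}\Upsilon^T)(\Gamma^{-1})^T$ & $1/2$\\
\hline
\end{tabular}
\caption{Asymptotic variance of $\sqrt n(\widehat\beta-\beta_0)$ according to four formulas.}\label{tab}
\end{table}

\section{Discussion}\label{dis}

The proof consists of one identity, \eqref{flat}, and one estimate, $\varepsilon_n=o_P(1)$. Compared with the proof in \cite{LHZ} and with the stacked argument, it removes the following steps:
\begin{itemize}
\item The preliminary proof of existence and consistency. The bound that gives the limit law also produces the root.
\item The separate expansion in $\nu$ and the chain rule through $\widehat\nu(\zeta)$. The estimator $\widehat\nu$ is never differentiated and need not solve an estimating equation.
\item The appeals to the limit theory of logistic regression and to Pierce's theorem. The estimator $\widehat\gamma$ is a block of the fixed point, and the variance reduction follows from \eqref{gram}.
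\item The inversion of a random Jacobian at intermediate points. Only the constant matrices $\Gamma$ and $\Omega$ are inverted in deriving the limit law.
\end{itemize}

A limitation, shared with the original argument, is that the result is local. It describes the consistent root, and hence the estimator whenever \eqref{ee} has only one solution. Excluding other roots far from $\zeta_0$ requires a global identifiability condition, as discussed in \cite{JS}.

\begin{thebibliography}{99}

\bibitem{Cr} Cronbach LJ. Coefficient alpha and the internal structure of tests. \emph{Psychometrika}. 1951;16:297--334.

\bibitem{LZ} Liang KY, Zeger SL. Longitudinal data analysis using generalized linear models. \emph{Biometrika}. 1986;73:13--22.

\bibitem{Pr} Prentice RL. Correlated binary regression with covariates specific to each binary observation. \emph{Biometrics}. 1988;44:1033--1048.

\bibitem{LHZ} Liu M, Hu M, Zhou X. Modeling coefficient alpha for measurement of individualized test score internal consistency. arXiv:1709.02675; 2017.

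\bibitem{Pi} Pierce DA. The asymptotic effect of substituting estimators for parameters in certain types of statistics. \emph{Annals of Statistics}. 1982;10:475--478.

\bibitem{NM} Newey WK, McFadden D. Large sample estimation and hypothesis testing. In: \emph{Handbook of Econometrics}, Volume IV, Chapter 36. Elsevier; 1994.

\bibitem{Lok} Lok JJ. How estimating nuisance parameters can reduce the variance (with consistent variance estimation). arXiv:2109.02690; 2021, revised 2022.

\bibitem{YJ} Yuan KH, Jennrich RI. Asymptotics of estimating equations under natural conditions. \emph{Journal of Multivariate Analysis}. 1998;65:245--260.

\bibitem{JS} Jacod J, S{\o}rensen M. A review of asymptotic theory of estimating functions. \emph{Statistical Inference for Stochastic Processes}. 2018;21:415--434. arXiv:1711.10900.

\bibitem{Ne} Neyman J. Optimal asymptotic tests of composite statistical hypotheses. In: Grenander U, ed. \emph{Probability and Statistics: The Harald Cram\'er Volume}. Wiley; 1959:213--234.

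\bibitem{RRZ} Robins JM, Rotnitzky A, Zhao LP. Analysis of semiparametric regression models for repeated outcomes in the presence of missing data. \emph{Journal of the American Statistical Association}. 1995;90:106--121.

\bibitem{Wo} Wooldridge JM. Inverse probability weighted estimation for general missing data problems. \emph{Journal of Econometrics}. 2007;141:1281--1301.

\bibitem{Ku} Kuchibhotla AK. Deterministic inequalities for smooth M-estimators. arXiv:1809.05172; 2018.

\bibitem{Cu} Cui EH. The Statistical Compass. arXiv:2606.11282; 2026.

\end{thebibliography}

\end{document}
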